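# Classifying Relevance in Causal Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relevance graph of a causal game records which mechanisms an agent must know in order to choose a decision rule. It is defined for any standard of rationality, yet the known complete graphical criteria concern agents who maximise the expected sum of their payoffs. We ask three questions:

- i) Which graphical criteria can arise at all?
- ii) Which preferences produce each criterion?
- iii) Does it matter whether the agent chooses before or after making its observations?

For question i), we define the *depth* of a mechanism. Every way of responding to conditional payoff distributions, rational or not, has a threshold on depth as its sound and complete criterion. For question ii), we classify all continuous preferences over lotteries. The threshold is a finite number $k$ exactly when the preference is a linear combination of cumulants of degree $k$. For question iii), we show that choosing in advance gives a parallel hierarchy with exactly one exception, exponential utility. In particular, monotone preferences then yield exactly four criteria, and mean–variance preferences are characterised by one missing edge in one graph.

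## 1 Introduction

An agent in a large game can often ignore most of it. Koller and Milch [1] showed how to find the ignorable part from the graph of a multi-agent influence diagram (MAID). Hammond et al. [2] made this idea the basis of causal reasoning in games. In their *mechanised games*, each decision rule is governed by a *rationality relation*, and an intervention alters the rational responses only if it reaches a mechanism that is *relevant* under that relation.

Rationality relations are deliberately general. Hammond et al. give graphical criteria for two of them and outline how one might treat others in turn. Both known criteria rely on the linearity of expectation. When utility variables are sums of money and the agent cares about risk, a payoff that it cannot influence may still affect what it should do.

We therefore ask what the whole range of possible criteria looks like. Each attitude to risk might have needed its own criterion, or might have had no simple one. We show that there is a short list, and we determine where every continuous preference falls on it.

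### 1.1 Contributions

i) Which graphical criteria can arise at all?

- In Section 3 we define depth, and prove that it determines exactly how a mechanism can alter the choice an agent faces after observing.
- We deduce that all criteria for such choices are thresholds on depth. This needs no optimisation, transitivity or continuity.

ii) Which preferences produce each criterion?

- In Section 4 we find the threshold of every continuous preference. This gives a new characterisation of cumulants.

iii) Does it matter when the agent chooses?

- In Section 5 we give a sound and complete criterion for every continuous preference applied to whole decision rules.

Table 1 summarises the classification. To our knowledge, only the case $k=1$ of the first row was known. Section 6 gives applications, and all proofs are in Appendix A.

| Preference | Choosing after observing | Choosing before observing |
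|---|---|---|
| Cumulant, of degree $k$ | $\mathrm{dep}_s(V)\le k$ | $\mathrm{dep}(V)\le k$ |
| Exponential | $\mathrm{dep}_s(V)<\omega$ | $\mathrm{dep}_s(V)<\omega$ or $V\in\mathbf{Anc}_D$ |
| Any other additive | $\mathrm{dep}_s(V)<\omega$ | $\mathrm{dep}(V)<\omega$ |
| Non-additive | $\mathrm{dep}_s(V)\le\omega$ | $\mathrm{dep}(V)\le\omega$ |

*Table 1: When the mechanism of $V$ is relevant to a decision $D$. The columns give $s$-relevance (Theorem 2) and $\mathcal R^\Phi$-relevance (Theorem 3).*

### 1.2 Related Work

The closest results are the criteria in [1, 2], which belong to a line of work on requisite information in influence diagrams [3, 4]. MacDermott et al. [5] use mechanised graphs to compare decision theories that compute expected utility in different ways, but do not vary the attitude to risk. Dynamic programming can exploit products of payoffs as well as sums [6], and this is the reason for the soundness half of our exponential criterion.

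Indifference to *independent* background risk is well studied. Within expected utility it forces linear or exponential utility [7]. Mu et al. [8] characterise all monotone additive statistics, with later extensions to games [9] and to vector payoffs [10]. As recalled in [8], additivity over arbitrarily dependent risks leaves only the expectation, which is close to our case $k=1$. We study the degrees of dependence between these two extremes.

Mattner [11] proves that the continuous additive functionals on distributions with all moments are the linear combinations of cumulants. That conclusion fails for the finite lotteries that occur in games, as $\log\mathbb E[e^W]$ shows. Here the cumulants are singled out by a graphical property instead.

Our constructions borrow three devices: comparing values at observed colliders [12], using tuple-valued variables to separate overlapping paths [13], and the standard expansion of a one-dimensional Ising chain.

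## 2 Background

### 2.1 Mechanised Games

A MAID has a directed acyclic graph $\mathcal G$ of chance, decision and utility variables. Domains are finite and may be singletons. Utility variables are real-valued and childless. We write $\mathbf{Pa}_D$, $\mathbf{Anc}_D$ and $\mathbf{Desc}_D$ for the parents, proper ancestors and proper descendants of $D$, and $\mathbf{Fa}_D=\mathbf{Pa}_D\cup\{D\}$. Each variable $V$ has a *mechanism* $\mathsf M_V$, drawn as an extra parent, whose value is the conditional probability distribution (CPD) of $V$. For a decision this is the decision rule $\Pi_D$.

Throughout, we fix a decision $D$ and a variable $V\ne D$. Let $\mathbf U$ be the utility variables of the agent who owns $D$, and let $W$ be their sum. As in [2], we assume that $\mathbf U_D=\mathbf U\cap\mathbf{Desc}_D$ is non-empty.

A *setting* $m$ gives a CPD to every variable except $D$, including the other decisions. A *$V$-change* is a choice of domains together with two settings $m,m'$ that differ only at $V$. A *context* is a value of $\mathbf{Pa}_D$, and it is *possible* if it has positive probability.

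**Definition 1** ([2])**.** Rationality relations $\mathcal R$ assign to each setting $m$ a non-empty set $r_D(m)$ of decision rules. The mechanism $\mathsf M_V$ is **$\mathcal R$-relevant** to $\Pi_D$ in $\mathcal G$ if some $V$-change has $r_D(m)\ne r_D(m')$.

Under the best-response relations $\mathcal R^{\mathrm{BR}}$, the agent maximises $\mathbb E[W]$. Then $\mathsf M_V$ is relevant if and only if it is d-connected to $\mathbf U_D$ given $\mathbf{Fa}_D$, or $V\in\mathbf{Anc}_D$ [2]. The first condition alone is the $s$-reachability criterion of [1], which disregards changes in the set of possible contexts.

**Example 1** (River)**.** An insurer earns $U_j$ in each district $j=1,\dots,n$ along a river. Districts $j$ and $j+1$ share a flood risk $X_j$. The insurer decides how much cover to sell in district 1:
$$D\to U_1\leftarrow X_1\to U_2\leftarrow X_2\to\cdots\leftarrow X_{n-1}\to U_n .$$
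It also earns $U_0$ from an unrelated business. A rival sets a price in each market, giving edges $D'_j\to U_j$. Which of these prices must the insurer predict? If it is risk-neutral, only $D'_1$.

### 2.2 Preferences

A *lottery* is a finitely supported distribution on $\mathbb R$. We write $PQ$ for the convolution of $P$ and $Q$, which is the law of an independent sum, and $\kappa_j$ for the $j$th cumulant.

**Definition 2.** A **preference** is a non-constant real function $\Phi$ on lotteries such that $\Phi(\sum_{j=1}^r p_j\delta_{x_j})$ is continuous in $(p,x)$ for every $r$. We write $\succeq$, $\succ$ and $\sim$ for the order it induces, and call two preferences equivalent if they induce the same order. A preference is:

- **additive** if $P\succeq Q\Leftrightarrow PS\succeq QS$ for all lotteries $P,Q,S$;
- a **cumulant preference of degree $k$** if it is equivalent to $c_1\kappa_1+\dots+c_k\kappa_k$ with $c_k\ne0$;
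- **exponential** if it is equivalent to $\pm\mathbb E[e^{aW}]$ with $a\neq0$.

Cumulant and exponential preferences are additive. The degree is unique, and no preference is of both kinds (Appendix A). An additive preference of neither kind, taken from [8], is
$$\Phi^\circ=\log\mathbb E[e^W]-\log\mathbb E[e^{-W}].$$

Many familiar preferences are not additive. Two examples are the mean minus the standard deviation, and the mean of the worst half of the outcomes (a conditional value at risk). With $Q$ uniform on $\{0,2\}$, both have $\delta_0\sim Q$ but $Q\prec QQ$.

## 3 Depth and Relevance

We first consider an agent who observes a possible context $o$ and then chooses. It faces the *menu* $L(m,o)$, which lists for each action $d$ the law of $W$ given $\mathbf{Pa}_D=o$ and $D=d$.

**Definition 3.** A **response map** $\rho$ assigns to every menu a non-empty set of distributions over its actions. It defines relations $\mathcal R^\rho$, under which $\pi\in r_D(m)$ if $\pi(\cdot\mid o)\in\rho(L(m,o))$ for every possible $o$. The mechanism $\mathsf M_V$ is **$s$-relevant** under $\rho$ if
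$$\rho(L(m,o))\ne\rho(L(m',o))$$
for some $V$-change and some context $o$ that is possible in both settings.

Nothing else is assumed about $\rho$. It may describe logit choice, satisficing, maximin or a taste for randomisation.

### 3.1 Depth

A *walk* may repeat vertices and edges. A visit to a vertex is a *collider* if both adjacent edges of the walk point into it.

**Definition 4.** Let $\mathbf Z$ be $\varnothing$ or $\mathbf{Fa}_D$. A **$\mathbf Z$-walk** starts with $\mathsf M_V\to V$, continues in $\mathcal G$ and ends in $\mathbf U$. All its colliders lie in $\mathbf Z\cup\mathbf U$, and none of its non-colliders lie in $\mathbf Z$. The **depth** of $V$ is the least number of visits to $\mathbf U$, counting the last, on a $\mathbf Z$-walk that ends in $\mathbf U_D$. The depth is $\omega$ if there are $\mathbf Z$-walks but none ends in $\mathbf U_D$, and $\infty$ if there are no $\mathbf Z$-walks.

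We write $\mathrm{dep}(V)$ when $\mathbf Z=\varnothing$ and $\mathrm{dep}_s(V)$ when $\mathbf Z=\mathbf{Fa}_D$. Depths are ordered as $1<2<\dots<\omega<\infty$.

In the language of d-separation, the depth is at most $k$ when $\mathsf M_V$ can be d-connected to $\mathbf U_D$ by conditioning on $\mathbf Z$ and on at most $k-1$ of the agent's other utility variables. Thus $\mathrm{dep}_s(V)=1$ is $s$-reachability, and $\mathrm{dep}(V)=1$ is the criterion for $\mathcal R^{\mathrm{BR}}$. In Example 1, both depths of $D'_j$ equal $j$ for $j\ge1$, and both depths of $D'_0$ equal $\omega$.

### 3.2 Chains

Every graph turns out to behave like the river.

**Definition 5.** An **$n$-chain** is a payoff
$$W=f_1(d,X_1)+f_2(X_1,X_2)+\dots+f_n(X_{n-1},X_n),$$
with independent finite-valued $X_j$ and two alternative laws for $X_n$. An **$\omega$-chain** is a payoff $f_1(d,X)+f_2(X')$, with independent finite-valued $X,X'$ and two laws for $X'$. Each chain produces a pair of menus, and $\mathcal P_n$ denotes the set of pairs produced by $n$-chains.

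A term $f_j$ may be random given its arguments, since the extra randomness can be absorbed into $X_j$. For later use, let $L(m)$ be the menu whose actions are the pure decision rules for $D$ and whose lotteries are the resulting unconditional laws of $W$.

**Lemma 1.**

(a) *If $\mathrm{dep}_s(V)=n\le\omega$, the pairs $(L(m,o),L(m',o))$ arising from $V$-changes and contexts possible in both settings are exactly the members of $\mathcal P_n$.*

(b) *If $\mathrm{dep}(V)=n\le\omega$, every $V$-change has $(L(m),L(m'))\in\mathcal P_n$.*

*In either part, if the depth is $\infty$ then the two menus are equal.*

**Theorem 1.** *For every response map $\rho$ there is a unique initial segment $I_\rho$ of $1<2<\dots<\omega$ such that, in every graph,*
$$\mathsf M_V\text{ is $s$-relevant under }\rho\quad\Longleftrightarrow\quad\mathrm{dep}_s(V)\in I_\rho .$$
*Unless $\rho$ permits every distribution at every menu, $\mathsf M_V$ is $\mathcal R^\rho$-relevant if and only if $\mathrm{dep}_s(V)\in I_\rho$ or $V\in\mathbf{Anc}_D$.*

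We call $I_\rho$ the **range** of $\rho$. For example, logit response and $\epsilon$-best response depend only on differences of expected payoffs, so they have range $\{1\}$.

## 4 Preferences of Finite Range

A preference $\Phi$ defines the response map that permits any distribution over the $\Phi$-maximal actions. Let $I_\Phi$ be its range.

**Theorem 2.** *For every preference $\Phi$:*

- *$I_\Phi=\{1,\dots,k\}$ if $\Phi$ is a cumulant preference of degree $k$;*
- *$I_\Phi=\{1,2,\dots\}$ if $\Phi$ is additive but is not a cumulant preference;*
- *$I_\Phi=\{1,2,\dots,\omega\}$ if $\Phi$ is not additive.*

So every non-empty range allowed by Theorem 1 occurs. In Example 1, an insurer who maximises mean minus variance needs $D'_1$ and $D'_2$ only. Adding a multiple of the third cumulant brings in $D'_3$. An exponential insurer needs every price along the river. One who maximises mean minus standard deviation needs $D'_0$ as well.

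The main work is to show that no other preference has finite range. We build an $n$-chain in which two actions have the same payoff law under one setting. Under the other setting, their laws differ by a prescribed small perturbation that preserves the first $n-1$ moments. An agent who ignores depth $n$ must be indifferent to all such perturbations.

## 5 Choosing before Observing

The relations $\mathcal R^{\mathrm{BR}}$ compare whole decision rules before any observation is made. Outside expected utility, this differs from optimising in each context separately [14].

**Definition 6.** Under the relations $\mathcal R^\Phi$, the set $r_D(m)$ is the convex hull of the pure rules that are $\Phi$-maximal in $L(m)$.

As in [9], the agent evaluates pure options and may randomise among the best. When $\Phi$ is the mean, $\mathcal R^\Phi=\mathcal R^{\mathrm{BR}}$. For any preferences, the correspondences $r_D$ have convex values and closed graphs, so rational outcomes exist by Kakutani's theorem.

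**Theorem 3.** *Let $\Phi$ be a preference.*

- *If $\Phi$ is not exponential, $\mathsf M_V$ is $\mathcal R^\Phi$-relevant to $\Pi_D$ if and only if $\mathrm{dep}(V)\in I_\Phi$.*
- *If $\Phi$ is exponential, $\mathsf M_V$ is $\mathcal R^\Phi$-relevant to $\Pi_D$ if and only if $\mathrm{dep}_s(V)<\omega$ or $V\in\mathbf{Anc}_D$.*

To see the exception, let the insurer in Example 1 observe $X_1$. For $j\ge2$ we still have $\mathrm{dep}(D'_j)=j$, but now $\mathrm{dep}_s(D'_j)=\omega$. An exponential insurer can ignore all these prices. A mean–variance insurer who plans ahead still needs $D'_2$, because it can use what it will observe to hedge $U_2$. An insurer with preference $\Phi^\circ$ still needs the whole river.

The difficult case is a payoff connected to $D$ only through an observation. The tie used for Theorem 2 is then unavailable. We obtain a tie from a violation of the independence axiom instead. Each such tie supplies an element of an ideal of polynomials that the preference cannot detect, and we identify the generator of this ideal by varying the tie.

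## 6 Applications

### 6.1 Monotone Agents

Call $\Phi$ *monotone* if $P\succeq Q$ whenever $P$ first-order stochastically dominates $Q$. For monotone agents the hierarchy collapses.

**Corollary 1.** *As $\Phi$ ranges over monotone preferences, $\mathcal R^\Phi$-relevance has exactly four criteria:*

1. *$\mathrm{dep}(V)=1$, for the mean;*
2. *$\mathrm{dep}_s(V)<\omega$ or $V\in\mathbf{Anc}_D$, for exponential preferences;*
3. *$\mathrm{dep}(V)<\omega$, for the other additive preferences;*
4. *$\mathrm{dep}(V)\le\omega$, for all remaining preferences.*

The fourth criterion retains all of $\mathbf U$ and its ancestors. It is what one obtains by merging the agent's payoffs into a single variable. Thus a modeller can prune more edges than merging allows only if the agent is additive.

### 6.2 Reading Preferences from a Graph

The classification can also be read in reverse, with a missing edge serving as an axiom.

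**Corollary 2.** *In Example 1 with $n=k+1\ge2$, the rule for $D'_{k+1}$ is not $\mathcal R^\Phi$-relevant to $\Pi_D$ if and only if $\Phi$ is a cumulant preference of degree at most $k$.*

In particular, a preference is equivalent to a linear combination of mean and variance exactly when the price in the third district never matters.

### 6.3 Solving Games

For each decision, all depths can be found in linear time. One runs a shortest-path search over pairs consisting of a vertex and a direction of arrival, as in Bayes-ball [3], with cost one at utility variables and zero elsewhere. Irrelevant mechanisms can be changed one at a time, so $r_D$ depends only on the relevant ones. A game can therefore be solved along the strongly connected components of the resulting graph, even if its agents have different preferences.

The risk-neutral graph can mislead. Take three districts and a single rival decision $D'_3$. Let $D,D'_3\in\{\pm1\}$, let $X_1,X_2$ be fair signs, and set
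$$U_1=DX_1,\qquad U_2=X_1X_2,\qquad U_3=X_2D'_3 .$$
The rival is risk-neutral and earns $-DD'_3$. The risk-neutral relevance graph is acyclic, which for risk-neutral agents guarantees a pure equilibrium [15]. However,
$$\mathbb E[e^{-W}]=\cosh^3 1-DD'_3\sinh^3 1 .$$
An insurer who maximises $-\mathbb E[e^{-W}]$ therefore wants to match the rival. The game is matching pennies and has no pure rational outcome.

## 7 Discussion

### 7.1 Advantages and Limitations

A new model of choice under risk does not need its own proof of soundness and completeness. For a response map it suffices to test chains, and for a preference it suffices to find its row in Table 1.

The results have three limits. First, the agent must care only about the distributions of its total payoff. Second, Theorems 2 and 3 assume continuity, although Theorem 1 does not. Third, Theorem 3 does not cover an agent who can commit in advance to randomising and strictly prefers to do so.

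### 7.2 Future Work

The third limit is the most immediate open problem. It would also be useful to bound the loss from deleting deep edges. In the $n$-district version of the example in Section 6.3, the rival's relative effect on $\mathbb E[e^{-W}]$ is $\tanh^n 1$. This suggests that depth may guide approximate pruning where exact pruning is impossible.

## A Proofs

### Section 3

**Proof of Lemma 1.**

*From graphs to chains.* Fix a $V$-change. For (a), let $\mathbf Z=\mathbf{Fa}_D$ and $\mathbf O=\mathbf{Pa}_D$, fix the context $o$, and let the agent's *choice* be an action. For (b), let $\mathbf Z=\mathbf O=\varnothing$, and let the choice be a pure rule.

Give each $X\ne D$ an independent *noise* $\xi_X$. This is a random function from $\mathrm{dom}(\mathbf{Pa}_X)$ to $\mathrm{dom}(X)$ whose values are drawn independently from the CPD of $X$, so that $X=\xi_X(\mathbf{Pa}_X)$. Give $D$ a constant noise. Only the law of $\xi_V$ differs between the settings.

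For $X\in\mathbf O\cup\mathbf U$, let $\mathrm{In}(X)$ consist of $X$ and all variables with a directed path to $X$ whose vertices, other than $X$, avoid $\mathbf Z$. Let $\tilde X$ be the value of $X$ when each member of $\mathbf Z$ passes its prescribed value to its children. Then $\tilde X$ depends only on the noises in $\mathrm{In}(X)$ and, if $X\in\mathbf U_D$, on the choice. By induction along a topological order, the event $\mathbf O=o$ is the intersection of the events $\tilde X=o_X$ for $X\in\mathbf O$. On this event, $U=\tilde U$ for all $U\in\mathbf U$.

Take the finest partition of the variables in which each $\mathrm{In}(X)$ with $X\in\mathbf O$ lies within one class. Call the classes *clusters*. The event $\mathbf O=o$ factorises over clusters. Hence, conditional on it, the noises of different clusters are independent, their laws do not depend on the choice, and only the law for the cluster of $V$ depends on the setting.

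Say that a cluster *touches* $U\in\mathbf U$ if it meets $\mathrm{In}(U)$. We claim:

1. If the cluster of $V$ touches $U$, some $\mathbf Z$-walk ends at $U$ and visits $\mathbf U$ only there.
2. If a cluster touches distinct $U$ and $U'$, every $\mathbf Z$-walk ending at $U$ extends to one ending at $U'$, with one more visit to $\mathbf U$.

Indeed, suppose $Y\in\mathrm{In}(X)\cap\mathrm{In}(X')$ for distinct $X,X'\in\mathbf O\cup\mathbf U$. Then $Y\notin\{X,X'\}$, because $\mathbf O\subseteq\mathbf Z$ and utility variables are childless. So there is a walk $X\leftarrow\dots\leftarrow Y\to\dots\to X'$ whose interior avoids $\mathbf Z\cup\mathbf U$. Concatenating such walks at members of $\mathbf O$ proves claim 2. For claim 1, begin with a directed path $\mathsf M_V\to V\to\dots\to X$, where $V\in\mathrm{In}(X)$, and continue in the same way.

Call two members of $\mathbf U$ adjacent if some cluster touches both. The *level* of $U$ is one plus its distance from $\mathbf U_D$ under this adjacency, and may be infinite. By the claims, if the cluster of $V$ touches a variable of finite level $j$, then $V$ has depth at most $j$.

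Suppose the depth $n$ is finite. For $j<n$, let $X_j$ collect the noises of the clusters whose lowest touched level is $j$, and let $f_j$ be the sum of the utilities of level $j$. Let $X_n$ collect all remaining noises, which include those of the cluster of $V$. Let $f_n$ be the sum of the remaining utilities. Finite levels touched by one cluster differ by at most one, so this is an $n$-chain.

If the depth is $\omega$, the cluster of $V$ touches no finite level. Let $X$ collect the clusters that touch finite levels, and $X'$ the others. Splitting $W$ into finite and infinite levels gives an $\omega$-chain. If the depth is $\infty$, claim 1 shows that the cluster of $V$ touches nothing, so the menus are equal.

*From chains to graphs.* Take an $n$-chain with $n$ finite, and any $\mathbf{Fa}_D$-walk that ends in $\mathbf U_D$ and makes $n$ visits to $\mathbf U$. The walk avoids $D$: a visit to $D$ would have to be a collider, and the preceding visit would then be a non-collider in $\mathbf{Pa}_D$.

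Cut the walk at its colliders into *pieces*. Each piece has a unique *source* from which its edges point away. This is $\mathsf M_V$ for the first piece and a fork for each of the others. The visits to $\mathbf U$ group the pieces into $n$ *stretches*, which we number $n,\dots,1$ starting from $\mathsf M_V$. Give each visit its own output, as follows.

- The first source in stretch $j$ draws $X_j$. The other sources in that stretch draw independently and uniformly from $\mathrm{dom}(X_j)$. The draw at $\mathsf M_V$ is made inside the CPD of $V$.
- Each draw is copied along the edges of its piece.
- A collider in $\mathbf{Pa}_D$ outputs a bit stating whether its two inputs agree.
- The utility visit between stretches $j$ and $j-1$ applies $f_j$ to its inputs.
- The action is copied along a directed path from $D$ to the final utility variable, using further outputs. The final visit applies $f_1$.

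Each non-utility variable other than $D$ is the tuple of its outputs, and each utility variable is their sum. Variables without outputs, other than $D$, are constant zero. Every output depends only on values at parents and on fresh randomness, so this defines a setting. The two laws of $X_n$ give a $V$-change.

Consider the context in which all bits report agreement. There each stretch carries a single value. The probability of this context given $X_1,\dots,X_n$ is a positive constant, so conditioning on it preserves their joint law. The two menus are therefore those of the chain.

For an $\omega$-chain, cut any $\mathbf{Fa}_D$-walk at its first visit to $\mathbf U$. Let its one stretch carry $X'$ and its endpoint output $f_2(X')$. Copy the action to a member of $\mathbf U_D$, which draws $X$ and outputs $f_1(d,X)$. ∎

**Proof of Theorem 1.** Merging the last two variables and the last two terms of an $(n+1)$-chain gives an $n$-chain. An $\omega$-chain is an $n$-chain for every finite $n\ge2$, with zero middle terms. Hence
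$$\mathcal P_1\supseteq\mathcal P_2\supseteq\dots\supseteq\mathcal P_\omega .$$
Let $I_\rho$ contain those $n$ for which $\rho$ differs on the two menus of some pair in $\mathcal P_n$. This is an initial segment, and Lemma 1(a) gives the criterion. It is unique because every depth up to $\omega$ occurs in Example 1.

If $V\notin\mathbf{Anc}_D$, the two settings of a $V$-change have the same possible contexts. As $r_D$ is a product of non-empty sets over contexts, $\mathcal R^\rho$-relevance then coincides with $s$-relevance.

If $V\in\mathbf{Anc}_D$, let $V$ be surely $0$ under $m$ and surely $1$ under $m'$. Copy it to a parent of $D$ along a shortest directed path, and keep the other parents constant. Copy the action to a member of $\mathbf U_D$ that implements a menu at which $\rho$ excludes some distribution. Then $r_D(m)$ constrains only context $0$, and $r_D(m')$ constrains only context $1$, so they differ. ∎

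### Section 4

**Lemma 2.** *A preference is additive if and only if $\omega\notin I_\Phi$. If $\Phi$ is a cumulant preference of degree $k$, then $k+1\notin I_\Phi$.*

*Proof.* Pairs in $\mathcal P_\omega$ have the form $(L_dS)_d,(L_dS')_d$, so an additive preference ranks the actions in the same way in both. If $P,Q,S$ violate additivity, the first action is optimal in exactly one of the menus $(P,Q)$ and $(PS,QS)$.

For the second claim, take an $n$-chain with $n=k+1$. For $r\le k$, expand $\kappa_r(W)$ multilinearly into joint cumulants of $r$-tuples of terms. A tuple omitting $f_1$ does not depend on the action. A tuple omitting $f_n$ does not depend on the law of $X_n$. A tuple containing both must omit some $f_j$ with $1<j<n$. The terms before $f_j$ are independent of those after it, so this joint cumulant vanishes. Thus $\sum_r c_r\kappa_r(W)$ is a function of the action plus a function of the law of $X_n$. ∎

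For the next three lemmas, $\Phi$ is additive. For $h>0$, identify a lottery $\sum_jp_j\delta_{jh}$ on $h\mathbb Z$ with the Laurent polynomial $\sum_jp_jz^j$. Convolution becomes multiplication. Put
$$A=\tfrac12(z+1),\qquad B=\tfrac12(z-1).$$
Two lotteries on $h\mathbb Z$ have the same first $k$ moments exactly when $B^{k+1}$ divides their difference.

Call a Laurent polynomial $\nu$ *null* if $\nu(1)=0$ and $P\sim P+\varepsilon\nu$ whenever both are lotteries, for any real $\varepsilon$. Let $J_h$ be the set of $g$ such that $gq$ is null for every Laurent polynomial $q$.

**Lemma 3.** *Suppose there is a finite set $K$ such that, for every lottery $P$ on $h\mathbb Z$ whose support contains $K$, the polynomial $P+\varepsilon\nu$ is a lottery indifferent to $P$ for all sufficiently small $|\varepsilon|$. Then $\nu$ is null. Moreover, $J_h$ is an ideal of $\mathbb R[z,z^{-1}]$.*

*Proof.* The hypothesis gives $\nu(1)=0$. Let $P$ and $P'=P+\varepsilon\nu$ be lotteries. Let $R$ be a lottery whose support contains $K$, and let $0<\eta<1$. The segment from $(1-\eta)P+\eta R$ to $(1-\eta)P'+\eta R$ is parallel to $\nu$, and all its points have support containing $K$. So $\Phi$ is locally constant on the segment, hence constant. Letting $\eta\to0$ gives $P\sim P'$.

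A sum of two null polynomials satisfies the hypothesis, with $K$ the union of their supports. So the null polynomials form a vector space, and $J_h$ is an ideal. ∎

Write $\kappa=(\kappa_1,\dots,\kappa_k)$, and let $R_0$ be uniform on $\{0,\dots,k\}$. The Vandermonde matrix is invertible, and moments and cumulants determine each other polynomially. Hence:

(∗) *$\kappa$ maps the lotteries on $\{0,\dots,k\}$ near $R_0$ homeomorphically onto a neighbourhood of $\kappa(R_0)$.*

In particular, a cumulant preference of degree $k$ separates two lotteries with the same first $k-1$ cumulants, so its degree is unique. An exponential preference separates $P$ from $P+\varepsilon B^{k+1}$ for every $k$ and $\varepsilon\neq0$, since $B(e^{ah})\ne0$. So it is not a cumulant preference.

**Lemma 4.** *Let $k\ge0$. Suppose that $B^{k+1}\in J_{1/N}$ for all multiples $N$ of some positive integer $N_0$. Then $k\ge1$, and $\Phi$ is a cumulant preference of degree at most $k$.*

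*Proof.* Call a lottery *rational* if its outcomes are rational. Any two rational lotteries lie on one of the given lattices, so they are indifferent whenever their first $k$ cumulants agree. If $k=0$, continuity would make $\Phi$ constant. So $k\ge1$.

The differences $\kappa(P)-\kappa(Q)$ of rational lotteries form a subgroup of $\mathbb R^k$. By (∗) it contains a neighbourhood of zero, so it is $\mathbb R^k$. If $\kappa(P)-\kappa(Q)=\kappa(P')-\kappa(Q')$, then $PQ'\sim P'Q$, and additivity gives $P\succeq Q\Leftrightarrow P'\succeq Q'$. Hence there is a set $H\subseteq\mathbb R^k$ such that, for rational lotteries,
$$P\succeq Q\quad\Longleftrightarrow\quad\kappa(P)-\kappa(Q)\in H .$$
We have $H\cup-H=\mathbb R^k$, and additivity gives $H+H\subseteq H$.

The set $H$ is closed. Indeed, let $v_j\in H$ converge to $v=\kappa(P)-\kappa(Q)$. By (∗), for large $j$ there are $R_j\to R_0$ with $v_j=\kappa(PR_j)-\kappa(QR_0)$. Then $PR_j\succeq QR_0$, so $PR_0\succeq QR_0$ and $v\in H$.

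If $jv\in H$ for a positive integer $j$, then $v\in H$. Otherwise $-v\in H$, and so $v=jv+(j-1)(-v)\in H$ after all. Thus $H$ is a closed convex cone. It is proper because $\Phi$ is non-constant, so it lies in a half-space $\{v:c\cdot v\ge0\}$ with $c\neq0$. Since $H\cup-H=\mathbb R^k$, it equals this half-space.

Therefore $\Phi$ and $\Psi=c\cdot\kappa$ order the rational lotteries identically. Now let $P,Q$ be arbitrary with $\Psi(P)>\Psi(Q)$. Mixing rational approximations of $P$ and $Q$ gives rational $S,S'$ with
$$\Psi(P)>\Psi(S)>\Psi(S')>\Psi(Q).$$
Approximating $P$ and $Q$ again gives $\Phi(P)\ge\Phi(S)>\Phi(S')\ge\Phi(Q)$. The same argument applies with $\Phi$ and $\Psi$ exchanged, so they are equivalent. ∎

Let $X_1,\dots,X_n$ be independent signs, all fair except $X_n$, which has mean $t$. Given signs $x$ and $y$, the *agreement payoff* $h\cdot\mathbf 1[x=y]$ has law $A+xyB$. For any Laurent polynomials $C$ and $F$,
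$$\mathbb E\Big[(C+X_1F)\prod_{j=2}^n(A+X_{j-1}X_jB)\Big]=CA^{n-1}+tFB^{n-1}.\tag{1}$$
This is immediate for $n=1$. For $n\ge2$, averaging over $X_1$ turns the first two factors into $CA+X_2FB$, and we conclude by induction.

**Lemma 5.** *If $n$ is finite and $n\notin I_\Phi$, then $\Phi$ is a cumulant preference of degree less than $n$.*

*Proof.* Fix $h$ and a Laurent polynomial $q$, and put $F=\varepsilon BA^{n-1}q$. Let $P$ be a lottery whose support contains those of $BA^{n-1}q$ and $B^nq$. For small $|\varepsilon|$, the polynomials $P\pm F$ and $P+\varepsilon B^nq$ are lotteries.

Form an $n$-chain on the signs above, with two actions. The term $f_1$ has law $P$ under the first action and $P+X_1F$ under the second. The other terms are agreement payoffs. By (1), the menu is
$$\big(PA^{n-1},\ (P+t\varepsilon B^nq)A^{n-1}\big).$$
Both actions are optimal at $t=0$. As $n\notin I_\Phi$, both are optimal at $t=1$. Cancelling the lottery $A^{n-1}$ gives $P\sim P+\varepsilon B^nq$. By Lemma 3, $B^n\in J_h$ for every $h$, and Lemma 4 applies. ∎

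**Proof of Theorem 2.** If $\Phi$ is not additive, then $\omega\in I_\Phi$ by Lemma 2, and $I_\Phi$ is an initial segment. If $\Phi$ is additive, then $\omega\notin I_\Phi$. In that case Lemmas 2 and 5 show that a finite $n$ lies outside $I_\Phi$ exactly when $\Phi$ is a cumulant preference of degree less than $n$. ∎

### Section 5

For finite $n\ge2$, an *observed $n$-chain* has payoff
$$W=f_1(d)+f_2(X_1,X_2)+\dots+f_n(X_{n-1},X_n).$$
The $X_j$ are independent, $X_n$ has two alternative laws, and each term may use its own independent randomness. The variable $X_1$ is a fair bit and is the agent's only observation.

**Lemma 6.** *Let $\Phi$ be additive. Suppose that in every observed $n$-chain, the optimal pure rules are the same under both laws. Then $\Phi$ is exponential, or is a cumulant preference of degree less than $n$.*

*Proof.* We distinguish two cases.

*Case 1: $P\sim Q$ implies $\frac12(P+S)\sim\frac12(Q+S)$ for all lotteries $P,Q,S$.* This case is classical [7], and we include the argument. The Herstein–Milnor theorem [16] concerns a complete, transitive order on a convex set whose upper and lower contour sets meet every segment in a closed set. If such an order has the property above, it has an affine representation, unique up to positive affine transformations.

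So $\Phi$ is equivalent to $\mathbb E[u(W)]$ for some non-constant $u$ with $u(0)=0$. The increasing map taking $\Phi$ to $\mathbb E[u(W)]$ sends an interval onto an interval. It is therefore continuous, and so is $u$.

Additivity and uniqueness give $u(x+y)=\alpha(y)u(x)+u(y)$ with $\alpha>0$. Exchanging $x$ and $y$ gives $(\alpha(y)-1)u(x)=(\alpha(x)-1)u(y)$. Hence $\alpha=1+\gamma u$ for a constant $\gamma$. If $\gamma=0$, then $u$ is linear and $\Phi$ has degree $1<n$. Otherwise $\alpha(x+y)=\alpha(x)\alpha(y)$, so $\alpha(x)=e^{ax}$ with $a\ne0$, and $\Phi$ is exponential.

*Case 2: there are $P\sim Q$ and $S$ with $\frac12(P+S)\succ\frac12(Q+S)$.*

*Step 1: the agent uses its observation.* Suppose the two actions yield $P$ and $Q$, and the rest of the payoff has law $C_x$ given $X_1=x$. A pure rule is a pair $(P_0,P_1)\in\{P,Q\}^2$, and it yields
$$\langle P_0,P_1\rangle=\tfrac12(P_0C_0+P_1C_1).$$
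Take $C_0=Q$ and $C_1=S$. Then
$$\langle P,Q\rangle=Q\cdot\tfrac12(P+S),\qquad\langle Q,Q\rangle=Q\cdot\tfrac12(Q+S),\qquad\langle P,P\rangle=P\cdot\tfrac12(Q+S).$$
By additivity,
$$\langle P,Q\rangle\succ\langle P,P\rangle\quad\text{and}\quad\langle P,Q\rangle\succ\langle Q,Q\rangle.\tag{2}$$

From now on we use only (2), which survives small perturbations. So we may assume that $P,Q,C_0,C_1$ lie on $N_0^{-1}\mathbb Z$ for some $N_0$. Fix $h=1/N$, where $N$ is a multiple of $N_0$. Fix a finite interval of $h\mathbb Z$ that has at least two points and contains the supports of $P$ and $Q$. With $C_0,C_1$ fixed, (2) holds on a non-empty open set $\Omega$ of pairs of lotteries on this interval.

*Step 2: a tie.* Fix $(P,Q)\in\Omega$, and move $C_0$ and $C_1$ linearly to their average. Initially a non-constant rule is optimal. Stop at the last time at which this holds, which exists by continuity. If this time is before the end, a constant rule is also optimal, again by continuity. If it is the end, then $C_0=C_1$ and both non-constant rules are optimal.

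For the resulting $C_0,C_1$, we thus have distinct optimal rules $(P_0,P_1)$ and $(P_0',P_1')$, the first of them non-constant. Put
$$\Delta=P_0P_1'-P_1P_0',\qquad R=\langle P_0,P_1\rangle .$$
Up to sign, $\Delta$ is $P(P-Q)$, $Q(P-Q)$ or $P^2-Q^2$.

*Step 3: an element of $J_h$.* Fix a Laurent polynomial $q$, and set
$$F_0=2\varepsilon P_1'BRA^{n-2}q,\qquad F_1=-2\varepsilon P_0'BRA^{n-2}q .$$
Let $T$ be any lottery on $h\mathbb Z$ whose support contains a sufficiently large finite set, chosen independently of $\varepsilon$. For small $|\varepsilon|$, the polynomials $TC_x\pm F_x$ and $T+\varepsilon\Delta B^{n-1}q$ are then lotteries.

Form an observed $n$-chain with actions yielding $P$ and $Q$. Let $X_2,\dots,X_n$ be signs, all fair except $X_n$, which has mean $t$. Given $X_1=x$, let $f_2$ have law $TC_x+X_2F_x$. Let the later terms be agreement payoffs. By (1), the sum $f_2+\dots+f_n$ has conditional law
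$$TC_xA^{n-2}+tF_xB^{n-2}.$$

At $t=0$, the lottery of each rule is its lottery from Step 2 convolved with $TA^{n-2}$. Our two rules are therefore optimal at $t=0$, and by hypothesis they are optimal at $t=1$. The lottery of $(P_0',P_1')$ does not depend on $t$, because $P_0'F_0+P_1'F_1=0$. The lottery of $(P_0,P_1)$ is
$$(T+t\varepsilon\Delta B^{n-1}q)\,RA^{n-2}.$$
Its values at $t=0$ and $t=1$ are indifferent to the same lottery, and hence to each other. Cancelling $RA^{n-2}$ and applying Lemma 3 gives $\Delta B^{n-1}\in J_h$. Consequently
$$PQ(P+Q)(P-Q)B^{n-1}\in J_h\quad\text{for all }(P,Q)\in\Omega.\tag{3}$$

*Step 4: the generator.* The ring $\mathbb R[z,z^{-1}]$ is a principal ideal domain. Let $g$ generate $J_h$, and fix $\zeta\in\mathbb C\setminus\{0,1\}$. Each of $P(\zeta)$, $Q(\zeta)$ and $P(\zeta)\pm Q(\zeta)$ is an affine function of $(P,Q)$. None is identically zero, as one sees by taking point masses at equal or adjacent lattice points. Their product is therefore non-zero somewhere on $\Omega$, and (3) gives $g(\zeta)\ne0$.

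So $g$ is a unit times a power of $B$. The open set $\Omega$ also contains a pair with different means, for which $PQ(P+Q)(P-Q)$ has a simple root at $1$. By (3), $g$ divides $B^n$. Thus $B^n\in J_{1/N}$ for every multiple $N$ of $N_0$, and Lemma 4 applies. ∎

**Proof of Theorem 3.** Pure rules are the vertices of the polytope of decision rules. So $r_D(m)$ changes exactly when the set of optimal pure rules does.

Suppose $\Phi$ is exponential. Since $\pm\mathbb E[e^{aW}]$ is an expectation, a rule is optimal exactly when it is optimal in every possible context. Thus $\mathcal R^\Phi=\mathcal R^\rho$ for the response map $\rho$ of $\Phi$, and Theorems 1 and 2 give the criterion.

Now suppose $\Phi$ is not exponential. If $\mathrm{dep}(V)\notin I_\Phi$, then Lemma 1(b) and the construction of $I_\Phi$ show that no $V$-change alters the optimal pure rules. This proves soundness.

For completeness, let $n=\mathrm{dep}(V)\in I_\Phi$. If $V\in\mathbf{Anc}_D$, use the last construction in the proof of Theorem 1, with two actions yielding $P\succ Q$. Under $m$ the optimal rules are those choosing $P$ in context $0$, and under $m'$ those choosing $P$ in context $1$. So we may assume that $V\notin\mathbf{Anc}_D$.

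If $\Phi$ is not additive, cut a $\varnothing$-walk at its first visit to $\mathbf U$. The result is a directed path, and it avoids $\{D\}\cup\mathbf{Anc}_D$ because $V$ does. It is therefore a $\mathbf{Fa}_D$-walk. The construction in Lemma 1 realises any $\omega$-chain along it with $\mathbf{Pa}_D$ constant. Rules then coincide with actions, and $\omega\in I_\Phi$ gives relevance.

If $\Phi$ is additive, then $n$ is finite. Take a $\varnothing$-walk attaining the depth. If it avoids $\{D\}\cup\mathbf{Anc}_D$, the same argument realises any $n$-chain with $\mathbf{Pa}_D$ constant, and $n\in I_\Phi$ gives relevance.

Otherwise, let $X\neq V$ be the first vertex of the walk in $\{D\}\cup\mathbf{Anc}_D$. The preceding vertex is not an ancestor of $D$, so it is a child of $X$. Since the walk starts with a forward edge, it has a collider before $X$. The last such collider is some $U'\in\mathbf U$, and the intervening segment is $U'\leftarrow\dots\leftarrow X$. In particular $n\ge2$. Minimality gives $U'\notin\mathbf U_D$, so $X\ne D$.

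Replace the part of the walk after $X$ by a shortest directed path from $X$ to $D$, followed by a directed path from $D$ to $\mathbf U_D$. The new walk is a $\varnothing$-walk with at most $n$ visits to $\mathbf U$, hence exactly $n$. It visits $\mathbf{Pa}_D$ exactly once, immediately before $D$.

Apply the construction in Lemma 1 to this walk, with one change in the last stretch. Its source $X$ draws the fair bit $X_1$, which is copied to $U'$ and to the parent of $D$. The action is copied from $D$ to the final utility variable, which outputs $f_1(d)$. Any further randomness in a term is drawn at the utility variable that outputs it. This realises every observed $n$-chain as a $V$-change.

If $\mathsf M_V$ were irrelevant, Lemma 6 would make $\Phi$ a cumulant preference of degree less than $n$. By Theorem 2, this contradicts $n\in I_\Phi$. ∎

### Section 6

**Proof of Corollary 1.** Suppose $\Psi=\sum_jc_j\kappa_j$ is monotone and has degree $k\ge2$. For $x>0$ and $0<p<1$, monotonicity gives
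$$0=\Psi(\delta_0)\le\Psi\big((1-p)\delta_0+p\delta_x\big)\le\Psi(\delta_x)=c_1x .$$
The middle term is a polynomial in $x$ whose coefficient of $x^k$ is $c_k(p+O(p^2))$. For small $p$ this is non-zero, which is a contradiction as $x\to\infty$. So the mean is the only monotone cumulant preference, up to equivalence. Theorems 2 and 3 leave the four listed criteria.

All four occur, for the mean, $-\mathbb E[e^{-W}]$, $\Phi^\circ$, and the mean of the worst half of the outcomes, respectively. To check the third, note that $\Phi^\circ$ is monotone and additive. Unlike an exponential preference, it is indifferent between $\delta_0$ and a fair sign. Unlike the mean, it strictly prefers $\frac13\delta_2+\frac23\delta_{-1}$ to $\delta_0$.

Finally, the criteria are distinct. In Example 1, $D'_0$ satisfies only the fourth, and $D'_2$ satisfies all but the first. After adding the edge $X_1\to D$, the variable $D'_2$ satisfies the third but not the second. ∎

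**Proof of Corollary 2.** The variable $D'_{k+1}$ is not an ancestor of $D$, and both of its depths equal $k+1$. By Theorems 2 and 3, it is irrelevant exactly for the cumulant preferences of degree at most $k$. ∎
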